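# A short proof of convergence for piecewise-constant congestion taxes in repeated routing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Farokhi and Johansson (2015) on repeated routing games in which marginal-cost taxes are refreshed once every $D$ days. For convex, non-decreasing, twice continuously differentiable latencies and step sizes $\alpha/(n+\beta)$, it says that the multiplicative update rule and the discretized replicator dynamics approach the socially optimal flows. We prove it using one first-order expansion and two telescoping sums. The replicator dynamics needs a proviso missing from the original statement: the flows must stay non-negative, and some optimal flow must use only paths that are never emptied. The proviso is necessary, and it holds automatically if $\alpha\le 1+\beta$. A separate argument gives exact convergence of both dynamics for sufficiently small constant step sizes.

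**Keywords:** Routing games; Congestion pricing; Multiplicative updates; Replicator dynamics

## 1. Introduction

### 1.1. Motivation

In 1920, Arthur C. Pigou considered two roads between the same pair of places and observed that a tax could divide the traffic between them better than the drivers would on their own (Pigou, 1920). His tax charges each driver for the delay she causes to others. It therefore changes whenever the traffic does, which makes it hard to announce in advance.

Farokhi and Johansson (2015) proposed computing the tax from one day's traffic and then freezing it for $D$ days. Their main result (Theorem 4 in their paper) is that drivers who adapt from day to day still approach the social optimum. Our aim is a proof of this result that can be checked with first-year calculus.

### 1.2. Previous studies

The original proof expands the two dynamics, estimates the effect of stale taxes, and interpolates the flows in continuous time. It then appeals to the theory of stochastic approximation (Borkar, 2008), with the social cost as a Lyapunov function. Its last step identifies the flows at which the cost stops decreasing with the optimal flows. The former set is larger in general (see Section 4.1), so that proof needs a further argument.

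For games without taxes, Krichene et al. (2015a) proved convergence of both dynamics by combining stochastic approximation with regret bounds. Mirror descent, of which the multiplicative rule is an instance, was analyzed in routing and congestion games by Krichene et al. (2015b) and Chen and Lu (2016). Zhou et al. (2017) treated mirror descent with delayed gradients by means of Fenchel couplings. These studies do not consider the combination of current latencies and frozen taxes.

The shortest route that we know of in this literature starts from the relative-entropy inequality for mirror descent (Freund and Schapire, 1999; Beck and Teboulle, 2003). It shows that a subsequence of the flows is asymptotically optimal. There are two standard ways to pass to the whole sequence. One extracts an optimal limit point and runs a second entropy argument centered there, as in Chen and Teboulle (1993). The other uses a lemma on slowly varying sequences (Alber et al., 1998; Mairal, 2013, Lemma A.5), which Mairal proves by contradiction, following the crossings of the sequence between two levels.

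### 1.3. Contributions

Our proof treats both dynamics at once and rests on two observations. First, a weighted sum of the logarithms of the flows is bounded above, which forces the excess social cost $a[n]$ to satisfy $\sum_n a[n]/n<\infty$. Second, this makes the increments of $a[n]^2$ absolutely summable, so $a[n]$ converges, necessarily to zero.

No differential equation or external convergence theorem is involved. Compared with the mirror descent route, we need no Bregman identity or strong convexity estimate, and a single squaring replaces the second entropy argument or the crossing argument.

The ingredients are classical, and our contribution is to combine them. Up to sign and an additive constant, the logarithmic sum is the relative entropy familiar from replicator dynamics (Hofbauer and Sigmund, 1998). The second observation is a case of the lemma just cited. Taking a power to prove it is a discrete version of a device used for Barbălat-type lemmas (Tao, 1997; Farkas and Wegner, 2016).

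Under the original assumptions, we obtain the theorem in full for the multiplicative rule. For the replicator dynamics, the original statement can fail when the first steps are large. We prove it under a condition that is also necessary (Assumption 3), and thus in every case in which it is true. Finally, we show that sufficiently small constant step sizes give exact convergence.

### 1.4. Organization

Section 2 fixes the model, and Section 3 contains the complete proof of the main theorem. Section 4 gives two examples, and Section 5 concludes. The appendix concerns constant step sizes only.

## 2. Routing game

A finite directed network with edge set $\mathcal E$ serves $K$ source–destination pairs. Pair $k$ has a demand $F_k>0$ and a finite, non-empty set of paths $\mathcal P_k$. We regard these sets as disjoint and write $\mathcal P$ for their union. The feasible flows form the compact convex set

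$$\mathcal F=\Big\{f\in\mathbb R_{\ge0}^{\mathcal P}:\ \sum_{p\in\mathcal P_k}f_p=F_k\ \text{ for all }k\Big\}.$$

Edge $e$ carries the flow $\phi_e=\sum_{p\ni e}f_p$ and has latency $\tilde\ell_e(\phi_e)$.

**Assumption 1.** Each $\tilde\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is twice continuously differentiable, convex, and non-decreasing.

The path latencies, the marginal-cost taxes, and the social cost are

$$\ell_p(f)=\sum_{e\in p}\tilde\ell_e(\phi_e),\qquad \eta_p(f)=\sum_{e\in p}\phi_e\tilde\ell_e'(\phi_e),\qquad C(f)=\sum_{e\in\mathcal E}\phi_e\tilde\ell_e(\phi_e).$$

**Definition 1** (*Socially Optimal Flows*). We write $\mathcal S=\arg\min_{f\in\mathcal F}C(f)$.

Three elementary facts will be used.

- We have $\nabla C=\ell+\eta$, and $C$ is convex because $(x\tilde\ell_e(x))''=2\tilde\ell_e'(x)+x\tilde\ell_e''(x)\ge0$.
- The maps $C$, $\ell$, and $\eta$ are continuously differentiable, so they are bounded and Lipschitz on $\mathcal F$.
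- Since $\mathcal F$ is compact and $C$ is continuous, feasible flows with $C(f[n])\to\min_{\mathcal F}C$ satisfy $\operatorname{dist}(\mathcal S,f[n])\to0$.

## 3. Repeated routing game

Let $f[n]$ be the flow on day $n\ge1$, starting from $f_p[1]=F_k/|\mathcal P_k|$ for $p\in\mathcal P_k$. Fix an integer $D\ge1$. The taxes are $\tau[n]=0$ for $n\le D$ and

$$\tau[n]=\eta(f[m_n]),\qquad m_n=D\lfloor (n-1)/D\rfloor,\qquad\text{for } n>D.$$

Thus $n-D\le m_n<n$. The cost of path $p$ and the average cost of pair $k$ are

$$c_p[n]=\ell_p(f[n])+\tau_p[n],\qquad \bar c_k[n]=\frac1{F_k}\sum_{q\in\mathcal P_k}f_q[n]c_q[n].$$

**Assumption 2.** The constants $\rho_1,\rho_2>0$ satisfy $\ell_p(f[n])\le\rho_1$ and $\tau_p[n]\le\rho_2$ for all $p$ and $n$.

Given step sizes $\epsilon[n]>0$, put $\gamma[n]=\epsilon[n]/(\rho_1+\rho_2)$. The two algorithms of Farokhi and Johansson (2015) are as follows, with the auxiliary weights eliminated from the first.

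**Algorithm 1** (*Multiplicative update rule*). For $p\in\mathcal P_k$,

$$f_p[n+1]=f_p[n]\,\frac{e^{-\gamma[n]c_p[n]}}{\sum_{q\in\mathcal P_k}(f_q[n]/F_k)\,e^{-\gamma[n]c_q[n]}}.$$

**Algorithm 2** (*Discretized replicator dynamics*). For $p\in\mathcal P_k$,

$$f_p[n+1]=f_p[n]\big(1+\gamma[n](\bar c_k[n]-c_p[n])\big).$$

Both preserve the total flow of each pair. However, a large step of Algorithm 2 can empty a path or make its flow negative.

**Assumption 3.** No $f_p[n]$ is negative, and there is an $f^*\in\mathcal S$ such that $f_p^*>0$ implies $f_p[n]>0$ for all $n$.

**Remark 1.** Algorithm 1 keeps all flows positive, so it always satisfies Assumption 3. The same is true of Algorithm 2 if $\epsilon[n]\le1$ for all $n$. Indeed, $\gamma[n]c_p[n]\le1$ and $\bar c_k[n]\ge f_p[n]c_p[n]/F_k$, so its multiplier is at least $f_p[n]/F_k>0$.

Conversely, Assumption 3 is necessary for convergence to $\mathcal S$. Negative flows lie outside the model, and an emptied path stays empty. Hence, if $\operatorname{dist}(\mathcal S,f[n])\to0$, any limit point of the flows serves as $f^*$.

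In the next two results, $\mathcal O(\cdot)$ refers to $n\to\infty$ with all parameters fixed.

**Lemma 1.** *Let Assumptions 1–3 hold and let $\epsilon[n]=\alpha/(n+\beta)$ with $\alpha,\beta>0$. For either algorithm and every $p\in\mathcal P_k$,*

$$f_p[n+1]=f_p[n]\Big(1+\gamma[n](\bar c_k[n]-c_p[n])+\mathcal O(n^{-2})\Big).\tag{1}$$

*Moreover,*

$$f[n+1]-f[n]=\mathcal O(1/n),\qquad c[n]=\nabla C(f[n])+\mathcal O(1/n).\tag{2}$$

**Proof.** The costs are bounded and $\gamma[n]=\mathcal O(1/n)$. For Algorithm 2, (1) holds with no remainder. For Algorithm 1, expanding the exponentials turns the multiplier into

$$\frac{1-\gamma[n]c_p[n]+\mathcal O(n^{-2})}{1-\gamma[n]\bar c_k[n]+\mathcal O(n^{-2})},$$

which gives (1). The first estimate in (2) follows from (1). The second holds because $c[n]-\nabla C(f[n])=\eta(f[m_n])-\eta(f[n])$, the map $\eta$ is Lipschitz, and the two flows are at most $D$ steps of size $\mathcal O(1/n)$ apart. □

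**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\epsilon[n]=\alpha/(n+\beta)$ with $\alpha,\beta>0$. Then*

$$\lim_{n\to\infty}\operatorname{dist}(\mathcal S,f[n])=0$$

*for Algorithm 1. The same holds for Algorithm 2 whenever Assumption 3 is satisfied, and in particular whenever $\alpha\le1+\beta$.*

**Proof.** By Remark 1, Assumption 3 holds in all these cases. With the flow $f^*$ that it provides, put

$$a[n]=C(f[n])-C(f^*)\ge0,\qquad L[n]=\sum_{p:\,f_p^*>0}f_p^*\log f_p[n].$$

Take logarithms in (1), multiply by $f_p^*$, and sum over the paths with $f_p^*>0$. Since $\sum_{p\in\mathcal P_k}f_p^*\bar c_k[n]=\sum_{p\in\mathcal P_k}f_p[n]c_p[n]$, we obtain

$$L[n+1]-L[n]=\gamma[n]\,c[n]^\top(f[n]-f^*)+\mathcal O(n^{-2})\ \ge\ \gamma[n]a[n]-\mathcal O(n^{-2}).\tag{3}$$

The inequality uses (2) and the convexity bound $\nabla C(f[n])^\top(f[n]-f^*)\ge a[n]$. The flows are bounded, so $L[n]$ is bounded above. Summing (3), and noting that $n\gamma[n]$ has a positive limit, gives

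$$\sum_{n}\frac{a[n]}{n}<\infty.\tag{4}$$

Since $C$ is Lipschitz, (2) gives $a[n+1]=a[n]+\mathcal O(1/n)$. Squaring,

$$a[n+1]^2-a[n]^2=\mathcal O\Big(\frac{a[n]}{n}+\frac1{n^2}\Big).$$

By (4), these increments are absolutely summable, so $a[n]^2$ converges. A positive limit would contradict (4), because the harmonic series diverges. Hence $a[n]\to0$, and so $\operatorname{dist}(\mathcal S,f[n])\to0$. □

For a constant step size $\epsilon$, Theorem 5 of Farokhi and Johansson (2015) asserts that the limiting distance to $\mathcal S$ is $\mathcal O(\epsilon)$. For small $\epsilon$, this distance is in fact zero.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is an $\epsilon_0>0$, depending only on the game, $D$, $\rho_1$, and $\rho_2$, such that both algorithms satisfy $\operatorname{dist}(\mathcal S,f[n])\to0$ whenever $\epsilon[n]\equiv\epsilon\in(0,\epsilon_0]$.*

The proof is given in Appendix A.

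## 4. Examples

Consider two parallel edges with demand $F_1=1$ and latencies $\tilde\ell_1(x)=x$ and $\tilde\ell_2(x)=3x$. Then $C(f)=f_1^2+3f_2^2$ and $\mathcal S=\{(3/4,1/4)\}$. Assumption 2 holds with $\rho_1=\rho_2=3$.

### 4.1. A rest point that is not optimal

The flow $(1,0)$ is fixed by both algorithms and by the continuous-time replicator equation, but it is not optimal. Knowing only that $C$ decreases away from rest points cannot exclude convergence to it. Inequality (3) does exclude it: under Assumption 3, $L[n]$ is bounded below, whereas it would tend to $-\infty$ if $f[n]\to(1,0)$.

### 4.2. A step that empties a path

Run Algorithm 2 with $\alpha=24$ and $\beta=1$. On the first day, $f[1]=(1/2,1/2)$, $c[1]=(1/2,3/2)$, $\bar c_1[1]=1$, and $\gamma[1]=2$. The two multipliers are $2$ and $0$, so $f[n]=(1,0)$ for all $n\ge2$. The original statement, which allows all $\alpha,\beta>0$, therefore fails for Algorithm 2 without Assumption 3.

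## 5. Conclusions

With smooth, convex, non-decreasing latencies and step sizes $\alpha/(n+\beta)$, freezing the taxes perturbs each day's update only by a summable error. Two telescoping sums then give convergence to the socially optimal flows, subject to the necessary Assumption 3 for the replicator dynamics. Convergence also holds for sufficiently small constant step sizes. We have not determined the largest admissible constant step size as a function of $D$, which would be useful when choosing the taxing window.

## Appendix A. Proof of Theorem 2

The handling of delays below follows the usual argument for partially asynchronous gradient methods (Bertsekas and Tsitsiklis, 1989). The fact that the potential takes finitely many values at rest points also appears in Krichene et al. (2015a).

Let $\epsilon\le1/2$ and $\gamma=\epsilon/(\rho_1+\rho_2)$. All flows are positive by Remark 1. Fix any $f^*\in\mathcal S$ and define $a[n]$ and $L[n]$ as before. Since $0\le\gamma c_p[n]\le1/2$, the expansions leading to (3) hold uniformly for $n>D$, with $\gamma$ in place of $1/n$. Thus $L[n+1]-L[n]\ge\gamma a[n]-M\gamma^2$, with $M$ independent of $n$ and $\gamma$. As $L[n]$ is bounded above,

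$$\liminf_{n\to\infty}a[n]\le M\gamma.\tag{A.1}$$

Next, put $\Delta[n]=f[n+1]-f[n]$, $s[n]=\|\Delta[n]\|_2$, and $F=\max_kF_k$. Both algorithms can be written as

$$\Delta_p[n]=\gamma\,\theta_p[n]\,(\lambda_k[n]-c_p[n]),\qquad p\in\mathcal P_k,\tag{A.2}$$

with $\theta_p[n]$ between $f_p[n]$ and $f_p[n+1]$. For Algorithm 2, take $\theta_p[n]=f_p[n]$ and $\lambda_k[n]=\bar c_k[n]$. For Algorithm 1, write the denominator of the multiplier as $e^{-\gamma\lambda_k[n]}$ and apply the mean value theorem to $\log f_p[n+1]-\log f_p[n]=\gamma(\lambda_k[n]-c_p[n])$. Since $\Delta[n]$ sums to zero over each $\mathcal P_k$,

$$c[n]^\top\Delta[n]=-\sum_{p}\frac{\Delta_p[n]^2}{\gamma\theta_p[n]}\le-\frac{s[n]^2}{\gamma F}.$$

Let $\Lambda$ be the sum of the Lipschitz constants of $\ell$ and $\eta$. For $n>D$, we have $\|\nabla C(f[n+1])-c[n]\|_2\le\Lambda\sum_{j=n-D}^ns[j]$. By convexity,

$$a[n+1]-a[n]\le\nabla C(f[n+1])^\top\Delta[n]\le-\frac{s[n]^2}{\gamma F}+\frac\Lambda2\sum_{j=n-D}^n\big(s[n]^2+s[j]^2\big).$$

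Summing over $D<n\le N$ gives

$$\Big(\frac1{\gamma F}-\Lambda(D+1)\Big)\sum_{n=D+1}^Ns[n]^2\le a[D+1]+\Lambda(D+1)\sum_{j=1}^Ds[j]^2.$$

Hence $s[n]\to0$ provided that $\gamma F\Lambda(D+1)<1$, which we now assume.

Suppose that $f[n]\to g$ along a subsequence. Along it, $\theta[n]\to g$ and $c[n]\to\nabla C(g)$. By (A.2), $\lambda_k[n]\to\partial C(g)/\partial f_p$ for every $p\in\mathcal P_k$ with $g_p>0$. These partial derivatives therefore agree within each pair. By convexity, $g$ minimizes $C$ among the feasible flows supported on the paths that $g$ uses.

There are finitely many supports, so all limit points of $a[n]$ lie in a finite set $A\subset\mathbb R_{\ge0}$ determined by the game alone. These limit points also form an interval, because $a[n]$ is bounded and $a[n+1]-a[n]\to0$. Hence $a[n]$ converges to an element of $A$. If $M\gamma$ is smaller than every positive element of $A$, then (A.1) shows that the limit is zero. All three restrictions on the step size hold when $\epsilon$ is sufficiently small. □
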